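\documentclass[11pt]{article}

\usepackage{amsmath, amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\proof}{{\sc Proof.\quad}}
\newcommand{\pend}{\hfill $\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cb}[1]{\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\st}{\mid}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\wEff}{wEff}
\DeclareMathOperator{\wMin}{wMin}
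\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\Cyl}{Cyl}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Weak Efficiency and Collapsible Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solution set of a scalar convex problem is convex. For vector and set optimization, connectedness and contractibility have been established as substitutes. We determine exactly which solution sets occur, up to semialgebraic homeomorphism and with no bound on the number of variables or objectives, in three classes: linear vector problems on polytopes, polyhedral convex set optimization problems with bounded domain, and strongly convex vector problems with semialgebraic data and ordering cone. In each class the sets of weak solutions are precisely the collapsible polyhedra.

Hence contractibility is not sufficient, a solution set in these classes that is a piecewise linear manifold must be a ball, and it is undecidable whether a given polyhedron occurs. For polyhedra of dimension at most two, the same classification holds up to homeomorphism for all set--valued functions with compact convex domain whose scalarizations are jointly continuous and strictly convex.
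\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}\label{sec:Intro}

From the work of Peleg \cite{Peleg} onward, a recurring question in convex vector optimization has been what the set of solutions looks like. Let $D\subseteq X=\R^n$ be convex, let $Z=\R^m$ be ordered by a closed convex pointed cone $C$ with nonempty interior, and let $\psi:X\to Z$. A point $x_0\in D$ is a weakly efficient solution of
\begin{align}\label{VOP}\tag{VOP}
\min\psi(x),\; x\in D
\end{align}
if there is no $x\in D$ with $\psi(x_0)-\psi(x)\in\Int C$. Crespi and Schrage \cite{CS} treat \eqref{VOP} as a special case of the minimization of a set--valued function $f$. They prove that the weak minimizers of a proper convex $f$ are the points $x_0\in\dom f$ that solve the Stampacchia variational inequality
\begin{align}\label{WSVI}\tag{W-SVI}
\forall x\in X:\quad 0\notin\Int f'(x_0,x-x_0).
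\end{align}
This condition has the same form as in the scalar case, but its solution set behaves differently. In the scalar case it is convex, whereas three linear objectives can already produce a branching tree, see Example \ref{ex:tripod}. We ask which property takes the place of convexity.

The literature offers two kinds of answers. The first consists of necessary conditions. Under suitable convexity assumptions the solution set is connected \cite{Warburton} or contractible \cite{Benoist, Luc}, and contractibility has been carried over to set optimization in \cite{ChenHan}. The second describes regular problems. The Pareto set of a smooth, unconstrained, strongly convex problem is diffeomorphic to a simplex when a rank condition holds \cite{Hamada}. Neither tells which spaces occur once constraints, nonsmoothness or degeneracy are allowed.

In this paper we show that the exact condition is \emph{collapsibility}: some triangulation can be reduced to a point by repeatedly removing a simplex together with a free facet. A nonempty compact semialgebraic set is collapsible if and only if it is semialgebraically homeomorphic to the weakly efficient set of a strongly convex semialgebraic problem. The same holds for linear problems on polytopes, and for the weak minimizers of polyhedral convex set--valued functions with bounded domain (Theorem \ref{thm:main}). The dimensions $n$ and $m$ may depend on the set. Thus, within these classes, curved data and nonpolyhedral cones produce no topological type that a linear problem does not already produce. Contractible spaces such as the dunce hat \cite{Zeeman} do not occur. For polyhedra of dimension at most two we also remove the semialgebraicity, and treat set--valued functions on compact convex domains with jointly continuous, strictly convex scalarizations (Theorem \ref{thm:dim2}).

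The closest results known to us come from outside optimization. Chen, Frick and Shiu \cite{CFS} show that the nerve of finitely many open convex sets with convex union is collapsible. For linear problems on a simplex, necessity can be deduced from their result. Jeffs and Novik \cite{JN} show that not every collapsible complex is such a nerve, so our converse has to change the triangulation. That converse is akin to the theorem of Mai and Tang \cite{MaiTang} that collapsible polyhedra carry injective metrics, and Theorem \ref{thm:dim2} has an analogue for injective metrics due to Isbell \cite{Isbell}. The main work here is necessity for nonlinear problems. It borrows descending links from \cite{BB}, induction over normal slices from stratified Morse theory \cite{GM}, and a projection of Bregman type \cite{Bregman}.

Section \ref{sec:Setting} fixes the classes of problems and recalls the topological tools. Section \ref{sec:Links} proves that the descending links of a strongly convex semialgebraic problem are collapsible. Section \ref{sec:Main} contains the classification and its consequences. Semialgebraic convex problems that are neither polyhedral nor strongly convex are left open, apart from the cases covered by Theorem \ref{thm:dim2}.

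%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Setting}\label{sec:Setting}

Throughout, $X$, $Z$ and $C$ are as above and $|\cdot|$ is the Euclidean norm. The dual cone $C^+=\cb{w\st \forall z\in C:\ \ip{w}{z}\geq 0}$ is pointed and has nonempty interior. We write $W$ for the set of its unit vectors, and $\wEff(\psi,D)$ for the set of weakly efficient solutions of \eqref{VOP}. If $\ip{w}{\psi}$ is convex for all $w\in C^+$, then separation gives the familiar formula \cite{Luc}
\begin{equation}\label{eq:scal}
\wEff(\psi,D)=\bigcup_{w\in W}\argmin_{x\in D}\ip{w}{\psi(x)}.
\end{equation}

As in \cite{CS}, set--valued functions take values in $\G(Z,C)=\cb{A\subseteq Z\st A=\cl\co(A+C)}$. All of them are assumed proper: $\dom f=\cb{x\st f(x)\neq\emptyset}$ is nonempty and $Z$ is not a value. The scalarizations of $f$ are $\vp_w(x)=\inf\cb{\ip{w}{z}\st z\in f(x)}$, $w\in C^+\setminus\cb{0}$. A point $x_0\in\dom f$ is a weak minimizer, written $x_0\in\wMin f$, if
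\begin{align}\tag{W-Min}
f(x_0)+U\nsubseteq f(x)\quad\text{for all $x\in X$ and all neighbourhoods $U$ of $0$.}
\end{align}
For convex $f$, the derivative in \eqref{WSVI} is
\[
f'(x,u)=\cl\bigcup_{t>0}\cb{z\st f(x)+tz\subseteq f(x+tu)},
\]
and $\wMin f$ is the solution set of \eqref{WSVI} in $\dom f$, see \cite[Theorem 4.4]{CS}. If $f(x)=\psi(x)+C$ on $D$ and $f(x)=\emptyset$ elsewhere, we write $f=\psi^C$. Then $\wMin\psi^C=\wEff(\psi,D)$.

\begin{definition}\label{def:classes}
\begin{enumerate}[(a)]
\item A function $f:X\to\G(Z,C)$ is polyhedral convex if its graph is a finite intersection of closed halfspaces.
\item Problem \eqref{VOP} is strongly convex and semialgebraic if $D$ is nonempty, closed and convex, $D$, $C$ and $\psi$ are semialgebraic, and there is $\kappa>0$ such that $\ip{w}{\psi}-\kappa|\cdot|^2$ is convex on $X$ for all $w\in W$.
\end{enumerate}
\end{definition}

No differentiability is required in (b). We will use such problems only through the following properties of their images. For $y\in F\subseteq Z$, consider the closed convex cone
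\[
N(y)=\cb{w\in C^+\st \forall z\in F:\ \ip{w}{z-y}\geq 0}.
\]
We call a nonempty compact semialgebraic set $F$ a \emph{front} if $N(y)\neq\cb{0}$ for all $y\in F$ and there is $c>0$ such that
\begin{align}\label{QG}\tag{QG}
\forall y,z\in F,\ \forall w\in N(y):\quad \ip{w}{z-y}\geq c\,|w|\,|z-y|^2 .
\end{align}
On a front, $N$ has closed graph. Each $w\in C^+\setminus\cb{0}$ has a unique minimizer in $F$, which therefore depends continuously on $w$.

\begin{lemma}\label{lem:front}
If \eqref{VOP} is strongly convex and semialgebraic, then $\psi$ is a semialgebraic homeomorphism from $\wEff(\psi,D)$ onto a front.
\end{lemma}
\proof
Since $C^+$ spans $Z$, the components of $\psi$ are linear combinations of finite convex functions. So $\psi$ is locally Lipschitz. For $w\in W$, the function $\ip{w}{\psi}$ has a unique minimizer $x_w\in D$, and
\begin{equation}\label{eq:growth}
\forall x\in D:\quad \ip{w}{\psi(x)-\psi(x_w)}\geq\kappa|x-x_w|^2 .
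\end{equation}
At a fixed $x\in D$, the subgradients of these functions are uniformly bounded. The left hand side is thus at most a constant times $|x-x_w|$, so the points $x_w$ are bounded. By uniqueness they depend continuously on $w$. Hence $E=\wEff(\psi,D)$ is compact by \eqref{eq:scal}, and it is semialgebraic by the Tarski--Seidenberg theorem.

By \eqref{eq:growth}, $\psi$ is injective on $E$ and $\psi(x_w)$ is the only minimizer of $w$ on $F=\psi(E)$. Finally, \eqref{QG} holds with $c=\kappa/\ell^2$, where $\ell>0$ is a Lipschitz constant of $\psi$ on $E$.
\pend

We turn to the topological notions. All simplicial complexes are finite, a \emph{polyhedron} is the underlying space $|K|$ of a complex $K$, and PL stands for piecewise linear. An elementary collapse removes a simplex $\sigma$ and a facet $\tau$ of $\sigma$, provided $\sigma$ is the only simplex that properly contains $\tau$. A \emph{triangulation} of a compact semialgebraic set $P$ is a semialgebraic homeomorphism $|K|\to P$. We use it to identify the two spaces.

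\begin{definition}
A compact semialgebraic set is collapsible if it has a triangulation that can be reduced to one vertex by elementary collapses. The empty set is not collapsible.
\end{definition}

A Nash function or manifold is one that is semialgebraic and analytic. Besides cylindrical decomposition, semialgebraic choice and the Nash implicit function theorem \cite{BCR, Coste}, we need three results.
\begin{enumerate}
\item[(T1)] \emph{Triangulation of functions} \cite{Coste}. Let $P$ be compact semialgebraic and $g:P\to\R$ continuous semialgebraic. There is a triangulation in which $g$ is affine on each simplex and finitely many given semialgebraic subsets are unions of open simplices.
\item[(T2)] \emph{Hardt's triviality theorem} \cite{BCR}. Let $p:P\to\R^k$ be a continuous semialgebraic map on a semialgebraic set. There is a finite semialgebraic partition of $\R^k$ such that $p$ is trivial over each piece $B$. This means that $p^{-1}(B)$ is semialgebraically homeomorphic over $B$ to the product of $B$ with one fibre. Finitely many given semialgebraic subsets can be made to correspond to products as well.
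\item[(T3)] \emph{Uniqueness of triangulations} \cite{Shiota, SY}. If a semialgebraic homeomorphism between polyhedra matches finitely many given subpolyhedra, then some PL homeomorphism matches the same subpolyhedra.
\end{enumerate}

By (T1) and (T3), notions of PL topology apply to compact semialgebraic sets. In particular, for polyhedra our definition is the usual PL collapsibility. We use the following standard facts, compare \cite{RS}. A regular neighbourhood of a subpolyhedron collapses to it. A cylinder $L\times[0,1]$ collapses to $L\times\cb{0}$. If $L$ is collapsible, then so is every join $A*L$, and the cone over $L$ collapses to its base $L$.

For a compact semialgebraic pair $M\subseteq L$, the \emph{exterior} $\ext(L,M)$ is the closure of the complement of a regular neighbourhood of $M$ in $L$. Up to semialgebraic homeomorphism it can be computed in two ways.
\begin{enumerate}
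\item[(E1)] Let $u\geq 0$ be continuous and semialgebraic on $L$, with zero set $M$. By (T1), for small $\eta>0$ the set $\cb{u\leq\eta}$ is a regular neighbourhood of $M$, and $\cb{u\geq\eta}$ is the exterior.
\item[(E2)] Let $M$ be a full subcomplex of $L$, that is, one containing every simplex whose vertices it contains. Then the exterior is the order complex (the complex of chains) of the simplices not in $M$.
\end{enumerate}
Every subcomplex becomes full after one barycentric subdivision.

\begin{example}\label{ex:tripod}\rm
On the simplex $D=\cb{x\in\R^4_+\st x_0+\dots+x_3=1}$, let $\psi(x)=(x_2+x_3,\,x_1+x_3,\,x_1+x_2)$ and $C=\R^3_+$. For weights with sum $1$, the scalarization is $\sum_{i=1}^3(1-w_i)x_i$. By \eqref{eq:scal}, the weakly efficient set consists of the three edges at the vertex $(1,0,0,0)$. It is collapsible, but it is not homeomorphic to a convex set.
\end{example}

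%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Descending Links}\label{sec:Links}

To collapse a front, we sweep it by the sublevel sets of a scalarization. What happens at a given level is governed by links. We write $cL$ for the cone over $L$ with apex $o$, where $c\emptyset=\cb{o}$.

\begin{definition}
Let $\Sigma\subseteq Y\subseteq P$ be semialgebraic and $y\in\Sigma$. A compact semialgebraic pair $(L,M)$ is a link of $(P,Y)$ along $\Sigma$ at $y$ if a semialgebraic homeomorphism carries a neighbourhood of $y$ in $P$ onto a neighbourhood of $(0,o)$ in $\R^k\times cL$, so that $Y$, $\Sigma$ and $y$ correspond to $\R^k\times cM$, $\R^k\times\cb{o}$ and $(0,o)$.

If $g:P\to\R$ is continuous, semialgebraic and equal to $r$ on $\Sigma$, and $Y=\cb{g\geq r}$, then $\ext(L,M)$ is called the descending link of $g$ along $\Sigma$ at $y$.
\end{definition}

Along an open simplex of a triangulated pair, the simplicial links form a link in this sense. The next statement is standard, compare \cite{CK}.

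\begin{lemma}\label{lem:link}
Links, and hence descending links, are unique up to semialgebraic homeomorphism.
\end{lemma}
\proof
Given two charts, take a small compact semialgebraic neighbourhood $U$ of $y$ in both domains. Triangulate the first link $(L,M)$, and regard $U$ as a subset of the polyhedron $[-1,1]^k\times cL$. In any PL triangulation of this polyhedron compatible with $Y$ and $\Sigma$, each $k$--simplex of $\Sigma$ has link PL homeomorphic to $(L,M)$. By (T3), this remains true in a semialgebraic triangulation that is also compatible with $U$ and its frontier. So $U$ has a triangulation in which all $k$--simplices of $\Sigma$ not contained in the frontier have link $(L,M)$.

The second chart yields a second triangulation of this kind. Now apply (T3) to $U$, with the subsets $Y$, $\Sigma$ and the frontier, and use the invariance of simplicial links under subdivision.
\pend

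\begin{lemma}\label{lem:morse}
Let $P$ be compact semialgebraic and let $g:P\to\R$ be continuous and semialgebraic, with a unique minimizer. Let $\min g=r_0<\dots<r_q<r_{q+1}\leq+\infty$ be such that $g$ is trivial over each $(r_j,r_{j+1})$. Triangulate $P$ so that $\cb{g\leq r_j}$ and $\cb{g\geq r_j}$ are full subcomplexes for $j\leq q$.

Assume that the descending link of $g$ is collapsible along every open simplex in $\cb{g=r_j}$, $1\leq j\leq q$. Then $P_t=\cb{g\leq t}$ is collapsible for all $t\in[r_0,r_{q+1})$.
\end{lemma}
\proof
The set $P_{r_0}$ is a point. For $t\in(r_j,r_{j+1})$, the set $P_t$ is a regular neighbourhood of $P_{r_j}$ with a cylinder attached along one end, by (E1) and triviality. So it is collapsible if $P_{r_j}$ is.

It remains to pass from $P_{r-\eta}$ to $P_r$, where $r=r_j$, $1\leq j\leq q$ and $\eta>0$ is small. In the barycentric subdivision of $P_r$, delete the open stars of the barycentres of the simplices $\tau\subseteq\cb{g=r}$, in order of decreasing dimension. At the moment of its deletion, the barycentre of $\tau$ has link $\partial\tau*\Lambda_\tau$. Here $\Lambda_\tau$ is the order complex of the simplices that contain $\tau$ and do not lie in $\cb{g\geq r}$.

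By (E2), $\Lambda_\tau$ is the descending link along $\tau$. The join is therefore collapsible, and each deletion is a collapse. By (E2) again, what remains is $\ext(P_r,\cb{g=r})$. This is homeomorphic to $P_{r-\eta}$ by (E1).
\pend

A property holds at \emph{generic} points of a Nash manifold if it holds outside a semialgebraic subset of smaller dimension. In the next proposition, (T1) shows that the descending link exists and is locally constant at generic points.

The proof sweeps the link by $g$ itself. This leads to new descending links, along manifolds of larger dimension, and these turn out to satisfy the same hypothesis. It is for this reason that nonlinear $g$ must be admitted.

\begin{proposition}\label{prop:key}
Let $F$ be a front and $\Sigma\subseteq F$ a Nash submanifold of $Z$. Let $g$ be a Nash function on an open semialgebraic set $O\supseteq\Sigma$ such that
\begin{equation}\label{eq:hyp}
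\forall y\in\Sigma:\quad g(y)=0,\quad \nabla g(y)\in\Int C^+,\quad \nabla g(y)\notin N(y).
\end{equation}
Then the descending link of $g|_{F\cap O}$ along $\Sigma$ is collapsible at generic points.
\end{proposition}
\proof
We use downward induction on $k=\dim\Sigma$. There is nothing to prove for $k>m$. By local constancy, it suffices to find one point with collapsible descending link in each nonempty open part of $\Sigma$. Hence we may shrink $\Sigma$ and $O$ freely. For $k=0$, the parameter $s$ below ranges over a single point.

\medskip
\emph{Step 1: supporting functionals.}
Let $y\in\Sigma$ and $0\neq w\in N(y)$. Since $N(y)$ is a closed cone not containing $\nabla g(y)$, there is a largest $t\geq 0$ with $w+t\nabla g(y)\in N(y)$. This vector is nonzero because $C^+$ is pointed. Normalizing it gives a unit vector $\nu\in N(y)$ such that
\begin{equation}\label{eq:exit}
\forall\lambda\geq 0:\quad \nabla g(y)+\lambda\nu\notin N(y).
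\end{equation}
Choose $\nu$ semialgebraically. After shrinking, $\Sigma$ is the image of a Nash embedding $s\mapsto y(s)$ of an open ball $B\subseteq\R^k$, and $\nu(s)$ is Nash. We may also assume that, for some $b>0$,
\begin{equation}\label{eq:taylor}
\forall z,z'\in O:\quad |g(z')-g(z)-\ip{\nabla g(z)}{z'-z}|\leq b|z'-z|^2 .
\end{equation}

Every $y\in\Sigma$ lies in the closure of $F\cap\cb{g<0}$. Indeed, let $z_t$ minimize $\nu+t\nabla g(y)$ on $F$, where $t>0$. Then $z_t\neq y$ by \eqref{eq:exit}, and $z_t\to y$ as $t\downarrow 0$. By \eqref{QG},
\[
t\ip{\nabla g(y)}{z_t-y}\leq-\ip{\nu}{z_t-y}\leq-c|z_t-y|^2 .
\]
Hence $g(z_t)\leq(b-c/t)|z_t-y|^2<0$ for small $t$.

\medskip
\emph{Step 2: a projection onto $\Sigma$.}
By \eqref{QG}, the function $s'\mapsto\ip{\nu(s)}{y(s')-y(s)}$ has a nondegenerate minimum at $s'=s$. So $\ip{\nu}{\partial_iy}=0$, and the matrix
\[
\ip{\nu}{\partial_i\partial_ly}=-\ip{\partial_i\nu}{\partial_ly}
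\]
is positive definite. After shrinking, the implicit function theorem solves the equations
\begin{equation}\label{eq:proj}
\ip{\partial_i\nu(s)}{z-y(s)}=0,\quad i=1,\dots,k,
\end{equation}
by a Nash map $s=\pi(z)$ on $O$ with $\pi(y(s))=s$. Put
\[
\rho(z)=\ip{\nu(\pi(z))}{z-y(\pi(z))}.
\]
From \eqref{eq:proj}, $\ip{\nu}{\partial_iy}=0$ and \eqref{QG} we obtain
\begin{equation}\label{eq:rho}
\nabla\rho(z)=\nu(\pi(z))\ \text{ on }O,\qquad \rho(z)\geq c|z-y(\pi(z))|^2\ \text{ on }F\cap O.
\end{equation}
Differentiating \eqref{eq:proj} shows that each $\nabla\pi_i(z)$ is a linear combination of the vectors $\partial_l\nu(\pi(z))$. Therefore, if $\pi(z)=\pi(z')=s$ and $\rho(z)=\rho(z')$, then
\begin{equation}\label{eq:flat}
\ip{\nu(s)}{z'-z}=0,\qquad \ip{\nabla\pi_i(z)}{z'-z}=0,\quad i=1,\dots,k.
\end{equation}

\medskip
\emph{Step 3: the link and its critical levels.}
Call a set $B'\times(0,\eps')$, with $B'\subseteq B$ an open ball, a \emph{box}. By cylindrical decomposition, every finite semialgebraic partition of a box has a piece containing a box. In particular, a semialgebraic property that holds for each $s$ and all sufficiently small $\eps$ holds on a smaller box. Define
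\[
L_{s,\eps}=\cb{z\in F\cap O\st \pi(z)=s,\ \rho(z)=\eps}.
\]
By \eqref{eq:rho}, on a suitable box this set is compact and lies within distance $\sqrt{\eps/c}$ of $y(s)$.

By (T2), we may assume that $\pi|_{F\cap O}$ is trivial over $B$, compatibly with $\Sigma$ and $\cb{g\geq 0}$. On the fibre over $s$, the function $\rho$ vanishes only at $y(s)$. Triangulating it by (T1) shows that, for small $\eps$, the link along $\Sigma$ at $y(s)$ is $(L_{s,\eps},L_{s,\eps}\cap\cb{g\geq 0})$. By (E1), the descending link is
\begin{equation}\label{eq:desc}
L_{s,\eps}\cap\cb{g\leq-\eta},\qquad \eta>0\text{ small}.
\end{equation}
It is nonempty by Step 1.

Apply (T2) to $(\pi,\rho,g)$ on $F\cap O$, and refine the resulting partition of $\R^{k+2}$ to a cylindrical decomposition. On a smaller box we obtain Nash functions
\[
\min_{L_{s,\eps}}g=r_0(s,\eps)<\dots<r_q(s,\eps)<r_{q+1}=0
\]
such that $g|_{L_{s,\eps}}$ is trivial over each interval between consecutive values.

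Let $j\leq q$. As $\eps\downarrow 0$, the negative function $r_j(s,\eps)$ tends to $0$. Semialgebraic functions of one variable are eventually monotone, so
\begin{equation}\label{eq:sign}
\lambda_j(s,\eps):=-\partial_\eps r_j(s,\eps)\geq 0\quad\text{for small }\eps .
\end{equation}
After shrinking $B$, we also have for every $s$
\begin{equation}\label{eq:small}
\lim_{\eps\downarrow 0}\partial_{s_i}r_j(s,\eps)=0 .
\end{equation}
Indeed, the limit exists in $[-\infty,+\infty]$ and is semialgebraic in $s$. If it were nonzero on an open set, then on some box $\partial_{s_i}r_j$ would have constant sign and be bounded away from $0$. Integration along a segment would contradict $r_j\to 0$.

\medskip
\emph{Step 4: the hypothesis reproduces itself.}
For $j\leq q$, consider the Nash function
\[
g_j(z)=g(z)-r_j(\pi(z),\rho(z))
\]
on the open set where $(\pi,\rho)$ lies in the box. By \eqref{eq:rho}, its gradient at $z\in L_{s,\eps}$ is
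\begin{equation}\label{eq:grad}
\xi=\Big(\nabla g(z)-\sum_i\partial_{s_i}r_j(s,\eps)\nabla\pi_i(z)\Big)+\lambda_j(s,\eps)\,\nu(s).
\end{equation}
Fix $s$ and let $\eps\downarrow 0$. By \eqref{eq:small}, the bracket tends to $\nabla g(y(s))\in\Int C^+$, uniformly in $z$. Together with \eqref{eq:sign}, this gives $\xi\in\Int C^+$ for small $\eps$.

Moreover, for small $\eps$, the relation $\xi\in N(z)$ implies $c|\xi|>b$. Otherwise there is a sequence $\eps\downarrow 0$ along which $\xi\in N(z)$ and $\xi$ is bounded. Then $\lambda_j$ is bounded too. Passing to the limit along a subsequence gives $\nabla g(y(s))+\lambda\nu(s)\in N(y(s))$ for some $\lambda\geq 0$, contrary to \eqref{eq:exit}.

We shrink the box so that both conclusions hold on it. Suppose that $\xi\in N(z)$, and let $z'\in L_{s,\eps}$. By \eqref{eq:flat}, \eqref{eq:grad} and \eqref{QG},
\[
\ip{\nabla g(z)}{z'-z}=\ip{\xi}{z'-z}\geq c|\xi|\,|z'-z|^2 .
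\]
So \eqref{eq:taylor} yields $g(z')-g(z)\geq(c|\xi|-b)|z'-z|^2$. We have proved:
\begin{quote}
$(*)$ For $z\in L_{s,\eps}$ we have $\nabla g_j(z)\in\Int C^+$. Furthermore $\nabla g_j(z)\notin N(z)$, unless $z$ is the unique minimizer of $g$ on $L_{s,\eps}$.
\end{quote}

\medskip
\emph{Step 5: conclusion.}
By (T2), we may assume that $(\pi,\rho)|_{F\cap O}$ is trivial over the box $R$, compatibly with all sets $\cb{g_j\geq 0}$ and $\cb{g_j\leq 0}$. Fix $(s,\eps)\in R$ with $\eps$ small enough for \eqref{eq:desc}, and let $L=L_{s,\eps}$. The trivialization identifies $R\times L$ with an open subset of $F$. Triangulate $L$ so that the sets $\cb{g\geq r_j}$ and $\cb{g\leq r_j}$ are full subcomplexes.

Let $\tau$ be an open simplex of $L$ in $\cb{g=r_j}$, $j\leq q$. Then $\Sigma'=R\times\tau\subseteq F$ has dimension greater than $k$, and $g_j$ vanishes on it. By the product structure, at every point of $\Sigma'$ the descending link of $g_j$ along $\Sigma'$ is the descending link of $g|_L$ along $\tau$.

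Assume that $j\geq 1$, or that $j=0$ and $g|_L$ has more than one minimizer. By triviality, no point of $\Sigma'$ is then the unique minimizer of $g$ on its fibre. By $(*)$, the function $g_j$ satisfies \eqref{eq:hyp} on $\Sigma'$. A dense open part of $\Sigma'$ is a Nash manifold, so the induction hypothesis applies. Hence the descending link of $g|_L$ along $\tau$ is collapsible.

For $j=0$ this is impossible, since that descending link is empty. Thus $g|_L$ has a unique minimizer, and all assumptions of Lemma \ref{lem:morse} hold. It follows that \eqref{eq:desc} is collapsible.
\pend

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Main Results}\label{sec:Main}

We first show that collapsibility is necessary, and then that it is sufficient.

\begin{theorem}\label{thm:nec}
The weakly efficient set of a strongly convex semialgebraic problem is collapsible.
\end{theorem}
\proof
By Lemma \ref{lem:front}, it suffices to consider a front $F$. Fix $w\in\Int C^+$ and let $g=\ip{w}{\cdot}$, which has a unique minimizer on $F$. By (T1) and (T2), choose levels and a triangulation as in Lemma \ref{lem:morse}, with $r_{q+1}=+\infty$.

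Let $\tau$ be an open simplex in $\cb{g=r_j}$, $j\geq 1$. Then $w\notin N(y)$ for $y\in\tau$. So Proposition \ref{prop:key} applies to $g-r_j$ on a dense open Nash part of $\tau$, and the descending link along $\tau$ is collapsible. Lemma \ref{lem:morse} completes the proof.
\pend

Polyhedral problems can be reduced to this case. For a polytope $Q\subseteq\R^d$ and $\Omega\subseteq\R^d$, put
\[
\Sol(Q,\Omega)=\bigcup_{a\in\Omega}\argmin_{x\in Q}\ip{a}{x}.
\]

\begin{lemma}\label{lem:thick}
If $\Omega$ is nonempty and compact, then $\Sol(Q,\Omega+[-\eps,\eps]^d)=\Sol(Q,\Omega)$ for all small $\eps>0$.
\end{lemma}
\proof
For each face of $Q$, the functionals minimized on that whole face form a closed cone. If the face is not contained in $\Sol(Q,\Omega)$, this cone misses $\Omega$ and so has positive distance from it. There are only finitely many faces.
\pend

\begin{proposition}\label{prop:poly}
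Let $f:X\to\G(Z,C)$ be polyhedral convex with bounded domain. There are a polytope $Q\subseteq\R^d$ and points $p_1,\dots,p_l\in\R^d$ such that $\wMin f$ is semialgebraically homeomorphic to the weakly efficient set, for the cone $\R^l_+$, of
\begin{align}\label{LOC}\tag{LOC}
\min\big(|x-p_1|^2,\dots,|x-p_l|^2\big),\; x\in Q.
\end{align}
\end{proposition}
\proof
The domain $D$ of $f$ is a polytope. For $x\in D$, the set $f(x)$ is described by inequalities $\ip{w_i}{z}\geq\ell_i(x)$, $i=1,\dots,r$, with $w_i\in W$ and $\ell_i$ affine. The scalarizations $\phi_i=\vp_{w_i}\geq\ell_i$ are finite on $D$. There they are maxima of finitely many affine functions, and we extend them to $X$ by these formulas. On $D$ we have $f(x)=\cb{z\st\forall i:\ \ip{w_i}{z}\geq\phi_i(x)}$.

Consequently, for $x_0,x\in D$, the set $f(x)$ contains $f(x_0)+U$ for some neighbourhood $U$ of $0$ if and only if $\phi_i(x)<\phi_i(x_0)$ for all $i$. Let $\Delta\subseteq\R^r$ be the standard simplex. By \eqref{eq:scal},
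\[
\wMin f=\bigcup_{\mu\in\Delta}\argmin_{x\in D}\ip{\mu}{\phi(x)}.
\]
With $T$ larger than all values of the $\phi_i$ on $D$, define
\begin{align*}
Q&=\cb{(x,t)\st x\in D,\ \forall i:\ \phi_i(x)\leq t_i\leq T},\\
\Gamma&=\cb{(x,\phi(x))\st x\in\wMin f},\\
\Omega_\delta&=\cb{(a,\mu)\st |a|<\delta,\ \mu\in\Delta,\ \forall i:\ \mu_i>0}.
\end{align*}

We claim that $\Sol(Q,\Omega_\delta)=\Gamma$ for small $\delta>0$. The left hand side lies in the graph of $\phi$, since the weights are positive. By Lemma \ref{lem:thick} it also lies in $\Sol(Q,\cb{0}\times\Delta)$, and hence in $\Gamma$. Conversely, let $x$ minimize $\ip{\mu}{\phi}$ on $D$. Let $u$ be the barycentre of $\Delta$ and $v$ a subgradient of $\ip{u}{\phi}$ at $x$. Then $(x,\phi(x))$ minimizes the functional $(-\eta v,(1-\eta)\mu+\eta u)$ on $Q$, and this functional belongs to $\Omega_\delta$ for small $\eta>0$.

For each face that occurs as a set of minimizers, select one functional in $\Omega_\delta$ that produces it. Their convex hull is a polytope $\Omega\subseteq\Omega_\delta$ with $\Sol(Q,\Omega)=\Gamma$. Let $d=n+r$, take $\eps$ as in Lemma \ref{lem:thick}, and let $a_1,\dots,a_l$ be the vertices of $\Omega'=\Omega+[-\eps/2,\eps/2]^d$. Choose $\theta>0$ with $2\theta|y|\leq\eps/2$ for all $y\in Q$.

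A point $y\in Q$ is weakly efficient for the objectives $\ip{a_i}{\cdot}+\theta|\cdot|^2$ if and only if it minimizes on $Q$ some linear functional in $\Omega'+2\theta y$. This set contains $\Omega$ and is contained in $\Omega+[-\eps,\eps]^d$. So the weakly efficient set is $\Gamma$. Up to additive constants and the factor $\theta$, these objectives are the squared distances to the points $p_i=-a_i/(2\theta)$.
\pend

For the converse we construct linear problems on a simplex. Let $K$ be a complex with vertex set $V$, realized in the standard simplex $\Delta^V\subseteq\R^V$. For $w\in\R^V$, let $A(w)$ be the set of indices of its smallest coordinates. We say that a polytope $\Omega\subseteq\R^V$ \emph{represents} $K$ if the simplices of $K$ are exactly the nonempty subsets of the sets $A(w)$, $w\in\Omega$.

This means that $|K|=\Sol(\Delta^V,\Omega)$. By \eqref{eq:scal}, $|K|$ is then the weakly efficient set of the linear objectives given by the vertices of $\Omega$.

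\begin{lemma}\label{lem:cone}
Let $K$ be representable, and let $H$ be a full subcomplex that is a cone with apex $v$. If $e$ is a new vertex, then $K\cup(e*H)$ is representable.
\end{lemma}
\proof
Let $\Omega$ represent $K$, and take $\eps$ as in Lemma \ref{lem:thick}. Let $U$ be the vertex set of $H$, and define the polytope
\[
\Omega_H=\cb{w+\eps\mathbf{1}_{V\setminus U}\st w\in\Omega,\ v\in A(w)}.
\]
For these $w$ we have $A(w+\eps\mathbf{1}_{V\setminus U})=A(w)\cap U$. This set contains $v$, and it belongs to $H$ by fullness. Every $\sigma\in H$ lies in such a set, because $\sigma\cup\cb{v}\in K$.

Choose $T>\max_{w\in\Omega}w_v$. Using the last coordinate for $e$, put
\[
\Omega'=\co\big((\Omega\times\cb{T})\cup\cb{(u,u_v)\st u\in\Omega_H}\big).
\]
Consider a point $w'=t(w,T)+(1-t)(u,u_v)$ of $\Omega'$. If $t>0$, its last coordinate exceeds its $v$--coordinate. Then $A(w')=A(tw+(1-t)u)$, which belongs to $K$ by the choice of $\eps$. The points with $t=1$ account for all of $K$. If $t=0$, then $A(w')=A(u)\cup\cb{e}$, and the subsets of these sets form $e*H$.
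\pend

\begin{lemma}\label{lem:cyl}
Let $K$ be representable and $H$ any subcomplex. Then the space obtained by attaching $|H|\times[0,1]$ to $|K|$ along $|H|\times\cb{0}$ has a representable triangulation in which $K$ and all sets $\sigma\times[0,1]$ and $\sigma\times\cb{1}$, $\sigma\in H$, are subcomplexes.
\end{lemma}
\proof
For $\sigma\in H$, let $e_\sigma$ be the barycentre of $\sigma\times\cb{1}$. Triangulate the prisms $\sigma\times[0,1]$ inductively, by coning from $e_\sigma$ over the bottom and the sides. The resulting complex $\Cyl H$ consists of $H$ and the simplices
\[
\tau\cup\cb{e_{\sigma_0},\dots,e_{\sigma_i}},\qquad \tau\subseteq\sigma_0\subsetneq\dots\subsetneq\sigma_i\in H,
\]
where $\tau$ may be empty.

Now build $K\cup\Cyl H$ from $K$ by adding the vertices $e_\sigma$ in order of \emph{decreasing} dimension of $\sigma$. When $e_\sigma$ is added, its link is the join of $\sigma$ with the order complex on the vertices $e_{\sigma'}$, $\sigma'\supsetneq\sigma$. This link is a cone, with any vertex of $\sigma$ as apex. It is also full, since the new vertices of any simplex form a chain. So Lemma \ref{lem:cone} applies at each step.
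\pend

\begin{theorem}\label{thm:suff}
Every collapsible polyhedron is PL homeomorphic to $|K|$ for a representable complex $K$.
\end{theorem}
\proof
Let $J_0\subset\dots\subset J_p$ be a sequence of elementary collapses of a triangulation, read backwards, so that $J_0$ is a vertex. We construct representable complexes $K_i$ and PL homeomorphisms $h_i:|J_i|\to|K_i|$ that map each simplex onto a subcomplex. The case $i=0$ is trivial.

Let $J_{i+1}=J_i\cup\cb{\sigma,\tau}$. The set $\Lambda=\sigma\cap|J_i|$ is the union of the facets of $\sigma$ other than $\tau$, and so is a PL ball. There is a PL homeomorphism $\sigma\to\Lambda\times[0,1]$ that is $x\mapsto(x,0)$ on $\Lambda$. It maps $\tau$ onto $(\partial\Lambda\times[0,1])\cup(\Lambda\times\cb{1})$.

Apply Lemma \ref{lem:cyl} to $K_i$ and the subcomplex $h_i(\Lambda)$ to obtain $K_{i+1}$. Extend $h_i$ over $\sigma$ by the homeomorphism above, followed by $h_i\times\mathrm{id}$. The images of $\sigma$ and $\tau$ are subcomplexes, as required.
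\pend

Combining these results gives the classification. The dimensions of the decision space and of the image space are arbitrary.

\begin{theorem}\label{thm:main}
For a nonempty compact semialgebraic set $P$, the following are equivalent.
\begin{enumerate}[(a)]
\item $P$ is collapsible.
\item $P$ is semialgebraically homeomorphic to $\wEff(\psi,D)$ for a linear map $\psi$, a simplex $D$ and $C=\R^m_+$.
\item $P$ is semialgebraically homeomorphic to $\wEff(\psi,D)$ for a linear map $\psi$, a polytope $D$ and some ordering cone $C$.
\item $P$ is semialgebraically homeomorphic to $\wMin f$ for a polyhedral convex set--valued function $f$ with bounded domain.
\item $P$ is semialgebraically homeomorphic to the weakly efficient set of a problem \eqref{LOC}.
\item $P$ is semialgebraically homeomorphic to the weakly efficient set of a strongly convex semialgebraic problem.
\end{enumerate}
In (b)--(f), the set of weak solutions is also the solution set of \eqref{WSVI}, with $f=\psi^C$ for vector problems.
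\end{theorem}
\proof
Theorem \ref{thm:suff} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial.

In (c), only finitely many faces occur in \eqref{eq:scal}. Select a weight for each of them, and take the resulting scalarizations as new objectives with the Pareto order. By \eqref{eq:scal} this does not change the weakly efficient set. The set--valued extension of the new objective is polyhedral convex, so (d) follows.

Proposition \ref{prop:poly} gives (d)$\Rightarrow$(e). Problem \eqref{LOC} is strongly convex and semialgebraic, so (e)$\Rightarrow$(f). Theorem \ref{thm:nec} gives (f)$\Rightarrow$(a). The final statement is \cite[Theorem 4.4]{CS}.
\pend

Call $P$ \emph{realizable} if it satisfies these conditions. Classical results on collapsibility now translate into statements about optimization.

\begin{corollary}\label{cor:top}
\begin{enumerate}[(a)]
\item A compact PL manifold, with or without boundary, is realizable if and only if it is a PL ball.
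\item There are contractible polyhedra that are not realizable. However, if $P$ is a contractible polyhedron, then $P\times[0,1]^q$ is realizable for some $q$.
\item No algorithm decides, given a complex $K$, whether $|K|$ is realizable.
\end{enumerate}
\end{corollary}
\proof
(a) By Whitehead's theorem, the collapsible PL manifolds are the PL balls \cite{RS}.

(b) The dunce hat is contractible and not collapsible \cite{Zeeman}. For contractible $P$, some product $P\times[0,1]^q$ is collapsible \cite{Dierker}.

(c) Remove an open $5$--simplex from a closed PL $5$--manifold. By (a), the result is realizable if and only if the manifold is a PL sphere. The latter property is undecidable by Novikov's theorem, see \cite{CL}.
\pend

The obstruction does not come from semialgebraicity alone. Call $f:X\to\G(Z,C)$ \emph{continuous and strictly convex} if $D=\dom f$ is compact and convex, $(w,x)\mapsto\vp_w(x)$ is finite and continuous on $W\times D$, and each $\vp_w$ is strictly convex on $D$. The scalarizations may span an infinite dimensional space.

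\begin{theorem}\label{thm:dim2}
A polyhedron of dimension at most two is homeomorphic to $\wMin f$ for some continuous and strictly convex set--valued function $f$ if and only if it is collapsible.
\end{theorem}
\proof
Sufficiency follows from Theorem \ref{thm:main}(e), with $f=\psi^C$. For necessity, put $E=\wMin f$ and
\[
\Theta(x',x)=\max_{w\in W}\big(\vp_w(x')-\vp_w(x)\big),\qquad x,x'\in D.
\]
By separation, $x\in E$ if and only if $\Theta(\cdot,x)\geq 0$. The function $\Theta(\cdot,x)$ is strictly convex, so it has a unique minimizer $R(x)\in D$, and $R$ is continuous.

We have $R(x)\in E$, since a point that strictly improves every $\vp_w$ would lower $\Theta(\cdot,x)$. Since $\Theta(x,x)=0$, the map $R$ fixes $E$ pointwise, and $\vp_w\circ R\leq\vp_w$ for all $w\in W$. In particular $E$ is a retract of $D$, hence contractible; compare \cite{ChenHan, Luc}.

Identify $E$ with $|K|$, where $\dim K\leq 2$. Collapse triangles through free edges for as long as possible. If no triangle survives, a tree remains and we are done. Otherwise, let $K_0$ be the union of the surviving triangles. Each edge of $K_0$ lies in at least two of them, so the link of each vertex of $K_0$ contains a cycle. Thus every point of $K_0$ is an interior point of some PL disc in $K_0$.

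After adding a constant, assume that $\vp_w\geq 0$ on $D$. Fix a probability measure with full support on $W$, and let $\Phi(x)\in L^2(W)$ be the function $w\mapsto\vp_w(x)$. The map $\Phi$ is continuous. It is injective on $E$, because $R(x)$ depends only on $\Phi(x)$.

Let $x_0$ maximize $\|\Phi\|$ on $K_0$, and put $g(x)=\ip{\Phi(x_0)}{\Phi(x)}$. Then $g$ is convex and $g\circ R\leq g$. The identity
\[
2g(x)=\|\Phi(x_0)\|^2+\|\Phi(x)\|^2-\|\Phi(x)-\Phi(x_0)\|^2
\]
shows that $x_0$ is the only maximizer of $g$ on $K_0$.

Take a PL disc in $K_0$ with $x_0$ as an interior point. Its boundary lies in $E\cap\cb{g\leq t}$ for some $t<g(x_0)$. This set misses $x_0$. It is contractible, because $R$ retracts the convex set $\cb{x\in D\st g(x)\leq t}$ onto it. So the class of the disc lies in the kernel of
\[
H_2(E,E\setminus\cb{x_0})\to H_1(E\setminus\cb{x_0}).
\]
This map is injective, as $H_2(E)=0$. But the class is nonzero, since it corresponds to an embedded cycle in the link of $x_0$, which is a graph. This is a contradiction.
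\pend

In particular, no continuous and strictly convex set--valued function has the dunce hat as its set of weak minimizers.

\end{document}
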